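# Model Selection at the Critical Penalty for Arbitrary Designs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Can correlated regressors fit pure noise better than orthogonal ones? We show that to second order they cannot. The best $k$ out of any $n$ regressors capture at most $2k\log(n/k)-(1-o(1))k\log\log(n/k)$ of the sum of squares of standard Gaussian noise, uniformly as $n/k\to\infty$. This is the orthogonal value, whereas the union bound has the opposite sign in the second term. As a result, the lower condition on the penalty that Wu and Zhou (2013) introduced for normal means prevents overfitting on every design, and the penalty $2k\log(n/k)$ satisfies an oracle inequality with no design assumption. Its sharp minimaxity does not carry over. Irrelevant regressors can multiply its maximum risk over a sparse ball of radius $\eta_n$ by $2\log\eta_n^{-1}/\log\log\eta_n^{-1}$, and this factor is asymptotically exact.

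**Keywords:** best subset selection; minimal penalty; minimax estimation; oracle inequality; spurious correlation.

**AMS Subject Classification:** Primary 62J05, Secondary 62C20, 60G15.

# 1 Introduction

Suppose that we observe

$$y=\mu+z,\qquad z\sim N(0,I_d),$$

and estimate $\mu$ by regressing $y$ on a few of the $n$ columns of a matrix $X$. For a set $S$ of columns, let $P_S$ be the orthogonal projection onto their span. A penalty for models of size $k$ has to offset

$$M_k=\max_{|S|\le k}\|P_Sz\|^2,$$

the largest sum of squares that $k$ regressors extract from noise.

The orthonormal design gives the normal mean problem. There Wu and Zhou (2013) proved the conjecture of Abramovich, Benjamini, Donoho and Johnstone (2006) that the penalty $2k\log(n/k)$ is sharp asymptotically minimax over sparse balls. Among penalties close to $ck\log(n/k)$, they found that $c>2$ loses a constant factor and $c<2$ loses the rate. At $c=2$ they need a second order condition: the $i$th increment of the penalty must be at least

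$$2\log\frac ni-(1-\varepsilon)\log\log\frac ni. \tag{1}$$

This expression comes from the order statistics of independent normal variables, so it appears to be tied to orthogonality.

For general designs, Barron, Birgé and Massart (1999) and Birgé and Massart (2001, 2007) give oracle inequalities when $c>2$. Wu and Zhou left the extension to $c=2$ open. The general theory uses only the number and dimensions of the models, and that is too little information. For $\binom nk$ mutually orthogonal subspaces of dimension $k$, the largest squared projection of $z$ is

$$2k\log\frac nk+(k-2)\log\log\frac nk+O_P(k), \tag{2}$$

which overwhelms the penalty $2k\log(n/k)$.

This suggests asking what replaces (1) when the design is arbitrary. The spans of $k$ columns overlap heavily, but collinearity allows them to contain directions far from every column. Where between (1) and (2) does the worst design lie?

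We prove that (1) is the answer for all designs. This yields an oracle inequality at $c=2$. Its leading factor is unbounded, and we show that it has to be, by finding the worst case risk together with its constant. So the penalty $2k\log(n/k)$ is large enough to stop any design from fitting pure noise, yet it is not rate optimal over designs.

Section 2 defines the procedures and Section 3 states the results. Section 4 discusses their scope and earlier work. All proofs are in Section 5.

# 2 Penalized Estimation Procedures

Let $\mathcal X_n$ be the set of all real matrices with at most $2n$ columns and any number of rows. The factor 2 lets us append $n$ regressors to an orthonormal design. It changes $k\log(n/k)$ by $O(k)$, which is below the precision of our results. Define

$$\hat S=\mathop{\rm argmin}_{|S|\le n/\log n}\left\{\|y-P_Sy\|^2+\mathrm{Pen}(|S|)\right\},\qquad \hat\mu=P_{\hat S}\,y,$$

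where $\mathrm{Pen}(0)=0$. The search range is that of Wu and Zhou. Put $\psi_\varepsilon(0)=0$ and

$$\psi_\varepsilon(k)=2k\log\frac nk-(1-\varepsilon)k\log\log\frac nk .$$

Since (1) decreases in $i$, their condition implies

$$\mathrm{Pen}(k)\ge\psi_\varepsilon(k),\qquad 1\le k\le n/\log n. \tag{3}$$

For exact risks we assume that, uniformly in this range,

$$\mathrm{Pen}(k)=2k\log\frac nk+(a+o(1))\,k\log\log\frac nk,\qquad a>-1. \tag{4}$$

The following penalties all have $a=0$:

**(A).** $2k\log(n/k)$, from Abramovich et al. (2006);

**(B).** $2\sum_{i\le k}\log(n/i)$, from Foster and Stine (1999);

**(C).** $2\sum_{i\le k}\log\left(\frac{n+1}i-1\right)$, from George and Foster (2000);

**(D).** $c_1k+2\log\binom nk$, a member of the family in Yang (1999).

# 3 Theoretical Properties

We begin with the fit to pure noise.

**Theorem 1** *For $0<\varepsilon<1$ there is a constant $C_\varepsilon$ such that, for all $X\in\mathcal X_n$ and $1\le k\le n/C_\varepsilon$,*

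$$\mathbb P\left(M_k>\psi_\varepsilon(k)\right)\le\left(\log\frac nk\right)^{-\varepsilon k/4}. \tag{5}$$

*As $n/k\to\infty$,*

$$\sup_{X\in\mathcal X_n}\mathbb EM_k=2k\log\frac nk-(1+o(1))\,k\log\log\frac nk, \tag{6}$$

*and $n$ orthonormal columns attain this expansion. Moreover, $\Xi=\max_{k\le n/\log n}(M_k-\psi_\varepsilon(k))_+$ satisfies $\sup_{X\in\mathcal X_n}\mathbb E\,\Xi\to0$.*

The next theorem covers every penalty that satisfies the condition of Wu and Zhou.

**Theorem 2** *Assume (3) for some $\varepsilon>0$. If $\mu=0$, then $\mathbb P(\hat S=\emptyset)\to1$ uniformly over $X\in\mathcal X_n$. Uniformly over $X\in\mathcal X_n$ and all $\mu$,*

$$\mathbb E\|\hat\mu-\mu\|^2\le\left(\frac2\varepsilon+o(1)\right)\frac{\log n}{\log\log n}\left[1+\min_{|S|\le n/\log n}\left\{\|\mu-P_S\mu\|^2+\mathrm{Pen}(|S|)\right\}\right].$$

The first statement fails when $a<-1$ in (4), because an orthonormal design has $M_1=2\log n-\log\log n+O_P(1)$. Thus $a=-1$ is the boundary for the orthonormal design and also for the class of all designs.

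To see the exact cost of collinearity, we return to the parameter spaces of Wu and Zhou. Let $\Theta_{n,p}(\eta_n)$ be one of

- the $l_p$ ball $\{\theta\in\mathbb R^n:\sum_i|\theta_i|^p\le n\eta_n\}$, with $0\le p<2$ and $0^0=0$;
- the weak ball $\{\theta\in\mathbb R^n:|\theta|_{[i]}\le(n\eta_n/i)^{1/p}\text{ for all }i\}$, with $0<p<2$, where $|\theta|_{[i]}$ is the $i$th largest magnitude.

Assume $n^{-1}\log^\gamma n\le\eta_n\le n^{-\gamma'}$ for some $\gamma>4.5$ and $\gamma'>0$. Write

$$L=\log\eta_n^{-1},\qquad k_n=n\eta_n(2L)^{-p/2}.$$

The minimax risk in the normal mean problem is $R_n\sim2k_nL$ for the $l_p$ ball and $R_n\sim\frac2{2-p}\,2k_nL$ for the weak ball (Donoho and Johnstone (1994), Johnstone (1994)).

Now let $X=[X_0,X_1]$, where $X_0$ has $n$ orthonormal columns and $X_1$ has at most $n$ arbitrary columns, and let $\mu=X_0\theta$. The columns of $X_1$ are irrelevant, and the minimax risk for $\mu$ is still $R_n$. Without them, a penalty of the form (4) attains $(1+o(1))R_n$, by the theorem of Wu and Zhou whenever its increments meet their conditions.

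**Theorem 3** *Under (4),*

$$\sup_{X=[X_0,X_1]}\ \sup_{\theta\in\Theta_{n,p}(\eta_n)}\mathbb E\|\hat\mu-X_0\theta\|^2\ \sim\ \frac2{1+a}\cdot\frac{\log\eta_n^{-1}}{\log\log\eta_n^{-1}}\,R_n .$$

*For $p=0$ the same holds with the supremum over all $X\in\mathcal X_n$ and all $\mu=X\beta$ with $\|\beta\|_0\le n\eta_n$.*

**Corollary 1** *For each of the penalties (A)–(D) and $k=n\eta_n$,*

$$\sup_{X\in\mathcal X_n}\ \sup_{\|\beta\|_0\le k}\mathbb E\|\hat\mu-X\beta\|^2\sim\frac{4k\log^2(n/k)}{\log\log(n/k)}.$$

For $c>2$ the corresponding risk is $O(k\log(n/k))$. Hence the rate optimality proved by Birgé and Massart does not extend to $c=2$, and Corollary 1 gives the rate that replaces it.

# 4 Discussion

## 4.1 Scope of the results

Theorem 1 explains the factor in Theorem 3. A spurious regressor adds about $2L$ to the loss. Its net cost in the criterion is the gap between the penalty and the fit to noise, about $(1+a)\log L$. A suitable design lets the procedure exchange the cost $R_n$ of describing the signal for $R_n/((1+a)\log L)$ such regressors. Theorem 1 shows that no design offers them more cheaply.

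The designs in our lower bound are nearly singular. The constant $C_\varepsilon$ produced by our proof is very large, so the results should be read asymptotically. We do not prove that the remainder in (6) is $O(k)$. In particular we do not settle the boundary case $a=-1$, which contains the FDR penalty at a fixed level.

## 4.2 Relations to other work

For $k=1$, Šidák (1967) shows that orthogonal columns are exactly extremal. Fan, Shao and Zhou (2018) approximate the maximum spurious correlation, under a sparse eigenvalue condition, by the Gaussian supremum $M_k^{1/2}$. They obtain its limit law for the identity covariance and use the bootstrap otherwise. Theorem 1 bounds this supremum for every covariance. Su and Candès (2016) obtain the sharp minimax constant for SLOPE with independent Gaussian designs. Berk et al. (2013) use nearly collinear designs to produce worst cases in post-selection inference.

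Several tools in our proof come from elsewhere. Conditional resampling is used as in the entropic Balog–Szemerédi–Gowers theorem of Tao (2010). Hiding a set in a random pool and counting the ways to recover it follows Alweiss, Lovett, Wu and Zhang (2021) and Park and Pham (2024). The exchangeability step in Lemma 2 is modelled on the leverage score bounds of Cohen et al. (2015). The passage from Theorem 1 to Theorem 2 is the standard argument of Birgé and Massart.

# 5 Proofs

Section 5.1 states the lemmas behind Theorem 1, and Section 5.2 explains how they fit together. The theorems are proved in Section 5.3 and the lemmas in Section 5.4.

## 5.1 Technical lemmas

**Setting.** We have $k$ groups of $N$ arbitrary vectors $x_{ji}$. A random $S=(S_1,\dots,S_k)\in[N]^k$ selects $x_j=x_{jS_j}$ from group $j$. For $T\subset[k]$, let $S_T=(S_j)_{j\in T}$ and $V_T=\mathrm{span}\{x_j:j\in T\}$. Put $V=V_{[k]}$.

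In the lemmas $z$ need not be Gaussian, and its joint law with $S$ is arbitrary. Let $f$ be the projection of $z$ onto $V$, and let $\hat f$ be $f$ plus independent standard Gaussian noise in $V$. The letter $\xi$ always denotes a fresh standard Gaussian vector.

We write $H$ for entropy, $I$ for mutual information, and $\|Y\|_*=(\mathbb E\|Y\|^2)^{1/2}$. Let $\mathcal K(Y|U)$ be the average relative entropy of the law of $Y$ given $U$ with respect to the standard Gaussian law. Define

$$\mathcal D(Y|U)=\mathcal K(Y+\xi|U),\qquad \ell(\phi)=\mathbb E\left[\langle z,\phi\rangle-\tfrac12\|\phi\|^2\right].$$

For $\phi$ a function of $U$, the chain rule and the form of the Gaussian density give

$$\begin{aligned}\mathcal K(Y|U,U')&=\mathcal K(Y|U)+I(Y;U'|U),\\ \mathcal K(Y|U)&=\mathbb E\left[\langle Y,\phi\rangle-\tfrac12\|\phi\|^2\right]+\mathcal K(Y-\phi|U),\\ \mathcal D(Y|U)&=\tfrac12\|Y\|_*^2-I(Y;Y+\xi|U).\end{aligned}\tag{7}$$

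In particular, $\|\mathbb E[Y|U]\|_*^2\le2\mathcal K(Y|U)$.

Fix an integer $m\ge4$ and put

$$t=\sqrt{2\log N},\qquad\omega=\log t,\qquad K=\lceil t^{1/m}\rceil,\qquad D=k\log N-H(S).$$

The symbols $O$ and $o$ refer to $N\to\infty$ and are uniform in everything except $m$. We write $A\lessapprox B$ if $A\le C\omega^CB$ with $C=C(m)$. Such factors are smaller than any fixed positive power of $K$. In Lemmas 2, 4 and 5 we assume

$$\mathcal K(z)\le k\omega,\qquad \ell(f)=\tfrac12\|f\|_*^2\ge k\log N-k\omega. \tag{8}$$

The variational formula for relative entropy gives $\frac14\|f\|_*^2\le\mathcal K(z|S)+k$, so that $\|f\|_*^2=O(kt^2)$.

**Rounding.** Suppose that $\|\phi\|_*\lessapprox t\sqrt k$ and that $\phi$ lies in a space of dimension at most $k$ determined by $(U,S_T)$. Round its coordinates in an orthonormal basis to neighbouring integers, randomly and without bias, and adjoin these integers to $U$. The rounded vector is then a function of $(U,S_T)$. The error is centered and has norm at most $\sqrt k$. The integers have entropy $O(k\omega)$, so $\mathcal K(z|U)$ grows by $O(k\omega)$.

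Lemma 1 collects information inequalities. Together, its parts show that near-optimal fits which are nearly independent are nearly orthogonal.

**Lemma 1** *Let $U$ be discrete, and let $Y,Y'$ take finitely many values given $U$.*

*(a) $\mathcal D(Y|U)$ is convex in $Y$. It does not increase under a conditional expectation given $U$ and further variables, or under an orthogonal projection determined by $U$.*

*(b) $|\mathbb E\langle Y,Y'\rangle|\le8\mathcal D(Y/2|U)+8\mathcal D(Y'/2|U)+16I(Y;Y'|U)$.*

*(c) If $\phi$ is a function of $(U,S)$, $\mathcal K(z|U)\le\Lambda$ and $\ell(\phi)\ge k\log N-\Lambda$, then*

$$k\log N-H(S|U)\le2\Lambda,\qquad\|\mathbb E[z-\phi|U,S]\|_*^2\le4\Lambda,\qquad\mathcal D(\phi/2|U)\le2\Lambda.$$

Lemma 2 takes the place of an eigenvalue assumption. After we project out a subspace that says little about $S$, every unusually large coefficient is paid for by the entropy deficit $D$.

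**Lemma 2** *For each $l\le4m$ there is a finite-valued $U_l$, generated from $S$ by independent randomization, that determines an orthogonal projection $\Pi_l$. There are numbers $s_{lj}\ge0$ and vectors $v_{lj}\in\mathrm{span}(\Pi_lx_j)$, determined by $(U_l,S)$, such that $\Pi_lx_j=s_{lj}v_{lj}$ and the following hold. Here $\phi=\sum_j\beta_jx_j$ is either $f$ or $\hat f$, with coefficients of minimal norm, and $\Lambda_l=kK^{l/2}$.*

*(a) $I(U_l;S)\lessapprox k$ and $\mathbb E\max_{\|c\|_\infty\le1}\|\sum_jc_jv_{lj}\|^2\le16k$.*

*(b) $\|\phi-\Pi_l\phi\|_*^2\lessapprox\Lambda_l$ and $k\log N-\ell(\Pi_l\phi)\lessapprox\Lambda_l$.*

*(c) The numbers $b_l=\mathbb E\,\#\{j:|\beta_j|s_{lj}>\omega t\}$ satisfy $\sum_lb_l\log K\le D+O(k)$.*

Lemma 3 says that in a near-optimal fit each subset of the regressors contributes its proportional share, and that a test vector $\zeta$ measures this share. We write $\tilde\ell$ for $\ell$ with $\tilde z$ in place of $z$.

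**Lemma 3** *Let $k\le\Lambda\le2kt^2$. Let a discrete $U$ determine a set $T\subset[k]$ and an orthogonal projection $\Pi$. Let $g,\tilde g\in\Pi V_T$ and $h,\tilde h,w\in\Pi V_{T^c}$ be random vectors with $\|\cdot\|_*\lessapprox t\sqrt k$. Suppose that each of*

$$\mathcal K(z|U),\quad\mathcal K(\tilde z|U),\quad k\log N-\ell(g+h),\quad k\log N-\tilde\ell(\tilde g+\tilde h)$$

*is $\lessapprox\Lambda$. Put $\tau^2=t^2\,\mathbb E|T|$ and $\rho=t\sqrt{k\Lambda}$. Then there is a random vector $\zeta$ with $\|\zeta\|_*-\tau\lessapprox\sqrt\Lambda$ and*

$$|\mathbb E\langle g,\zeta\rangle-\tau^2|\lessapprox\rho,\qquad|\mathbb E\langle\tilde g,\zeta\rangle|-\tau^2\lessapprox\rho,\qquad|\mathbb E\langle w,\zeta\rangle|\lessapprox\rho .$$

*If $(\tilde g,\tilde h)=(g,h)$, then also $|\mathbb E\langle\tilde z-z,\zeta\rangle|\lessapprox\Lambda$.*

Lemmas 4 and 5 show that $S$ leaves little freedom in $z$, first at scales above 1 and then at scales below 1.

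**Lemma 4** $I(z;\hat f|S)\le D/2+(3/m+o(1))\,k\omega$.

**Lemma 5** $\mathcal K(z-\hat f|S,\hat f)\ge(1-4/m-o(1))\,k\omega-D/2$.

## 5.2 An outline of the proofs

In an orthogonal design, a selected coordinate of the noise has magnitude $t+O(1/t)$, up to logarithmic factors in the error. The union bound in effect lets it range over an interval of length $t$. This factor $t^2$ per coordinate accounts for the difference between (1) and (2).

For a general design, Lemma 4 reduces the range from $t$ to $1$, and Lemma 5 reduces it from $1$ to $1/t$. Each loses $D/2$ to collinearity. But $S$ carries only $k\log N-D$ units of entropy, which cancels the two losses. Theorem 1 follows. Theorem 2 and the upper bound in Theorem 3 are consequences of it, and the lower bound in Theorem 3 uses it together with an explicit design.

## 5.3 Proofs of theorems

### 5.3.1 Proof of Theorem 1

Assume (8). By (7),

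$$\ell(\hat f)+\mathcal K(z-\hat f|S,\hat f)=\mathcal K(z|S,\hat f)\le\mathcal K(z)+k\log N-D+I(z;\hat f|S).$$

Since $\ell(\hat f)\ge\frac12\|f\|_*^2-k/2$, Lemmas 4 and 5 give

$$\tfrac12\|f\|_*^2\le k\log N-(1-7/m-o(1))\,k\omega+\mathcal K(z). \tag{9}$$

If the second condition in (8) fails, (9) is trivial. So (9) holds whenever $\mathcal K(z)\le k\omega$.

Take $N=\lceil2n/k\rceil$. Pad $X$ with zero columns and cut it into $k$ blocks of $N$ columns. There are at most $4^k$ possibilities for the numbers of columns that a $k$-subset takes from the blocks. Fix one, and use each block as that many groups. The subsets with these counts are then among the selections $S\in[N]^k$.

Let $e^{-x}$ be the probability that some selection has $\|P_Sz\|^2>\psi_\varepsilon(k)$. Condition $z$ on this event and let $S$ be a maximizer, so that $\mathcal K(z)=x$. Note that

$$\omega=\tfrac12\log\log(n/k)+O(1),\qquad\tfrac12\psi_\varepsilon(k)=k\log N-(1-\varepsilon)k\omega+O(k).$$

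By (9), either $x>k\omega$ or $x\ge(\varepsilon-7/m-o(1))k\omega$. Choosing $m>28/\varepsilon$ and summing over the $4^k$ cases proves (5).

Next put $L_k=\log(n/k)$ and $s=1-1/L_k$. Summing over subsets gives $\mathbb Ee^{sM_k/2}\le(2en/k)^kL_k^{k/2}$. Hence $(M_k-\psi_\varepsilon(k))_+$ has root mean square $O(k\log L_k)$. With (5) and the Cauchy–Schwarz inequality,

$$\mathbb E(M_k-\psi_\varepsilon(k))_+\le Ck(\log L_k)L_k^{-\varepsilon k/8}.$$

This gives the upper bound in (6). Summing over $k\le n/\log n$, where $L_k\ge\log\log n$, gives $\mathbb E\,\Xi\to0$.

For the lower bound, recall that the expected maximum $\bar z_N$ of $N$ independent standard normal variables satisfies

$$\bar z_N^2=2\log N-\log\log N+O(1). \tag{10}$$

With $n$ orthonormal columns, take the best column from each of $k$ disjoint blocks. Jensen's inequality gives $\mathbb EM_k\ge k\bar z^2_{\lfloor n/k\rfloor}$. ∎

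### 5.3.2 Theorem 2 and the upper bound for Theorem 3

Fix $0<\delta<\min(\varepsilon,1)$. The claim for $\mu=0$ follows by summing (5), with $\delta$ in place of $\varepsilon$, over $k$.

For general $\mu$, let $Z$ be the norm of the projection of $z$ onto the span of $\mu$ and the selected columns. Apply Theorem 1 to the columns projected orthogonally to $\mu$. This gives

$$Z^2\le\psi_\delta(|\hat S|)+\Xi',\qquad \Xi'\ge0,\quad\mathbb E\,\Xi'\le1+o(1). \tag{11}$$

For any fixed $S$ in the search range, the definition of $\hat S$ implies

$$\|\hat\mu-\mu\|^2\le\|\mu-P_S\mu\|^2+\mathrm{Pen}(|S|)+2\langle z,\mu-P_S\mu\rangle+2Z\|\hat\mu-\mu\|-\mathrm{Pen}(|\hat S|).$$

For $\kappa>1$, use $2Z\|\hat\mu-\mu\|\le\kappa Z^2+\|\hat\mu-\mu\|^2/\kappa$ and take expectations:

$$\frac{\kappa-1}\kappa\,\mathbb E\|\hat\mu-\mu\|^2\le\|\mu-P_S\mu\|^2+\mathrm{Pen}(|S|)+\max_k\{\kappa\psi_\delta(k)-\mathrm{Pen}(k)\}+\kappa\,\mathbb E\,\Xi'. \tag{12}$$

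Take $\kappa=1+(\varepsilon-\delta)(\log L')/(2L')$. Since $(\log x)/x$ decreases for $x\ge e$, we have $\kappa\psi_\delta(k)\le\psi_\varepsilon(k)$ whenever $\log(n/k)\le L'$. The choice $L'=\log n$, followed by $\delta\to0$, proves Theorem 2.

Under (4), condition (3) holds for large $n$ with $\varepsilon=1+a-\delta$. Take $L'=\log(n/k_n)\sim L$. Only $k<k_n$ can contribute to the maximum in (12), so it is at most $2(\kappa-1)k_nL'=o(R_n)$.

Let $S=\{i:\theta_i^2>2L\}$. Then $|S|\le k_n$ and $\mathrm{Pen}(|S|)\le2L|S|+o(R_n)$. So the first two terms on the right of (12) are at most

$$\sum_i\min(\theta_i^2,2L)+o(R_n)\le(1+o(1))R_n.$$

For the $l_p$ ball this uses $\min(\theta_i^2,2L)\le(2L)^{1-p/2}|\theta_i|^p$. For the weak ball it uses $|\theta|_{[i]}^2\le2L(k_n/i)^{2/p}$. For an arbitrary design and $p=0$, take $S$ to be the support of $\beta$. Letting $\delta\to0$ gives the upper bounds in Theorem 3. ∎

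### 5.3.3 Lower bound for Theorem 3

Fix a small $\delta>0$. Let $\theta_i=(1-\delta)\sqrt{2L}$ for $i\le k_n$. For the weak ball, also let $\theta_i=(1-\delta)\sqrt{2L}(k_n/i)^{1/p}$ for $k_n<i\le k_nL$. Set all other coordinates to zero. Then $\theta\in\Theta_{n,p}(\eta_n)$ and $Q=\|\theta\|^2\sim(1-\delta)^2R_n$. Put

$$r=\left\lfloor\frac{(1-\delta)Q}{(1+a)\log L}\right\rfloor,\qquad N=\lfloor n/r\rfloor,$$

so that $\log N\sim L$.

Choose $u_1,\dots,u_r$ whose only linear relation is $\sum_ju_j=0$, and orthonormal vectors $e_{ji}$ for $j\le r$, $i\le N$. Take the $u_j$, the $e_{ji}$ and the columns of $X_0$ in three mutually orthogonal spaces. For a small $s>0$, let the columns of $X_1$ be

$$x_{ji}=u_j+s\,(\bar z_Ne_{ji}+\mu/r).$$

Write $\mathrm{crit}(S)=\|y-P_Sy\|^2-\|z\|^2+\mathrm{Pen}(|S|)$. Call $S$ *complete* if it contains some $x_{ji}$ for every $j$.

**A good complete model.** For each $j$, choose $i_j$ to maximize $\langle z,e_{ji}\rangle$. The span of these $r$ columns contains $\mu+\bar z_N\sum_je_{ji_j}$. The $r$ maxima are independent with variance at most 1. By (4) and (10), the criterion of this model is at most

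$$\mathrm{Pen}(r)-r\bar z_N^2+O_P(\sqrt{rL})=(1-\delta+o_P(1))Q. \tag{13}$$

**Incomplete models.** As $s\to0$, the span of the columns $x_{ji}$ in an incomplete model converges to the span of the corresponding $u_j$ and differences $e_{ji}-e_{ji'}$. The limit is the same if the term $\mu/r$ is deleted from every $x_{ji}$. Taking $s$ small enough for each $n$, we may therefore delete it, at a cost $o_P(1)$ uniformly over incomplete models.

Now split $S$ into the part $S_0$ in the support of $\theta$ and the remainder $S_1$, which is orthogonal to that support. Let $\psi=\psi_\varepsilon$ with $\varepsilon=\min(1,1+a)/3$, so that $\mathrm{Pen}(k)\ge\psi(k)+k$ for large $n$. With $y_i$ the coordinates of $y$ along $X_0$, Theorem 1 gives

$$\mathrm{crit}(S)\ge Q+2\langle\mu,z\rangle-\sum_{i\in S_0}y_i^2+\mathrm{Pen}(|S|)-\psi(|S_1|)-o_P(1).$$

If $|S|\le k_nL^3$, then $\psi(|S|)-\psi(|S_1|)\ge(2-\delta)L|S_0|$, while

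$$\mathbb E\sum_{\theta_i\ne0}\left(y_i^2-(2-\delta)L\right)_+=o(Q).$$

If $|S|>k_nL^3$, then $\mathrm{Pen}(|S|)-\psi(|S_1|)\ge k_nL^3$, while $\sum_{\theta_i\ne0}y_i^2=O_P(k_nL)$. Also $\langle\mu,z\rangle=O_P(\sqrt Q)$. So every incomplete model has criterion at least $(1-o_P(1))Q$.

**The loss.** Comparing with (13), with probability tending to one $\hat S$ is complete and $\mathrm{crit}(\hat S)\le Q$. In particular $|\hat S|\ge r$, and (11) gives $Z^2\le\mathrm{Pen}(|\hat S|)$ with probability tending to one. On these events,

$$Q\ge\|\hat\mu-\mu\|^2-2Z\|\hat\mu-\mu\|+\mathrm{Pen}(|\hat S|)\ge\left(\|\hat\mu-\mu\|-\sqrt{\mathrm{Pen}(|\hat S|)}\right)^2.$$

Since $\mathrm{Pen}(|\hat S|)\ge\psi(r)\sim2rL$ and $Q=o(rL)$, the risk is at least

$$(1-o(1))\,2rL\sim(1-\delta)^3\frac{2L}{(1+a)\log L}R_n.$$

Letting $\delta\to0$ completes the proof. ∎

## 5.4 Proofs of lemmas

### 5.4.1 Proof of Lemma 1

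For (a) and (b) we fix $U$ and then average.

(a) The logarithm of the density of $Y+\xi$ relative to the Gaussian law is $x\mapsto\log\mathbb Ee^{\langle x,Y\rangle-\|Y\|^2/2}$, which is convex. The variational formula therefore reads

$$\mathcal D(Y)=\max\left\{\mathbb E\Psi(Y+\xi):\ \Psi\text{ convex},\ \mathbb Ee^{\Psi(\xi)}\le1\right\}. \tag{14}$$

Convexity and the claim for conditional expectations follow by Jensen's inequality. The claim for projections is the data processing inequality.

(b) Let $W=Y+Y'+\xi$. Then

$$\begin{aligned}I(Y,Y';W)&\le I(Y;Y')+I(Y';W|Y)+I(Y;W|Y')\\&\le I(Y;Y')+I(Y';Y'+\xi)+I(Y;Y+\xi).\end{aligned}$$

By (7) and convexity,

$$\mathbb E\langle Y,Y'\rangle\le\mathcal D(Y+Y')+I(Y;Y')\le\tfrac12\mathcal D(2Y)+\tfrac12\mathcal D(2Y')+I(Y;Y').$$

Apply this to $Y/4$ and $\pm Y'/4$.

(c) By (7), $\ell(\phi)+\mathcal K(z-\phi|U,S)=\mathcal K(z|U,S)\le\Lambda+H(S|U)$. This gives the first two claims and $\mathcal K(z-\phi|U,S)\le2\Lambda$.

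For the third claim we use Föllmer's representation (Lehec (2013), Proposition 1, Theorem 2 and Lemma 10). If $B$ is a Brownian motion and $u$ is adapted, then $\mathcal K(B_1+\int_0^1u)\le\frac12\mathbb E\int_0^1\|u\|^2$. Every law of finite relative entropy has such a representation with equality.

Represent the law of $z-\phi$ given $(U,S)$ in this way. Then $e=B_1-\int_0^1u$ satisfies

$$\mathcal K(e|U,S)\le2\Lambda,\qquad \phi/2+B_1=(z+e)/2.$$

For any $\Psi$ as in (14), possibly depending on $U$, we obtain

$$\mathbb E\Psi(\phi/2+\xi)\le\tfrac12\mathbb E\Psi(z)+\tfrac12\mathbb E\Psi(e)\le\tfrac12\mathcal K(z|U)+\tfrac12\mathcal K(e|U,S)\le2\Lambda.\qquad∎$$

### 5.4.2 Proof of Lemma 2

Rounding $f$ and applying Lemma 1(c) shows that $D\lessapprox k$.

**Construction.** For $J\subset[k]$, a *replica* of $S_J$ is a fresh draw from the law of $S_J$ given $S_{J^c}$. Its mutual information with $S$ is $I(S_J;S_{J^c})\le D$. Fix $l$ and let $\nu=\lceil\omega^2\rceil$. Let $U'$ consist of:

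- a pool $R$ of $2K^l-1$ independent uniform draws from each group;
- independent sets $J_1,\dots,J_\nu$, each omitting every $j$ independently with probability $1/\omega$;
- for each $r\le\nu$, a family of $\nu^2$ conditionally independent replicas of $S_{J_r}$.

Let $W'$ be the span of all the vectors drawn. Put $s_j=\mathrm{dist}(x_j,W')$, and let $u_j$ be the normalized residual of $x_j$ on $W'$, with $u_j=0$ if $s_j=0$.

Next draw a uniformly random $J^*\subset[k]$. Draw one replica of $S_{J^*}$ and one of its complement, now conditioning on $U'$ as well. Adjoin these to $U'$ to form $U_l$, and adjoin their vectors to $W'$ to form $W$. Let $\Pi_l$ project onto $W^\perp$, and set $s_{lj}=s_j$ and $v_{lj}=\Pi_lu_j$. Note that $\dim W\le d_l$ for a constant $d_l\lessapprox kK^l$.

**Part (a).** We have $I(U';S)\le\nu^3D$. Each of the last two replicas adds at most $k\log N-H(S|U')\le(\nu^3+1)D$. Hence $I(U_l;S)\lessapprox k$.

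The maximum of $\|\sum_{j\in J^*}c_jv_{lj}\|$ is at most the supremum of $\sum_{j\in J^*}|\langle e,u_j\rangle|$ over $\|e\|\le1$ orthogonal to $W'$ and to the replica of the complement. Replacing that replica by the original does not change the law of this supremum. After the replacement, $e\perp u_j$ for $j\notin J^*$, so the supremum is at most

$$\sup_{\|e\|\le1}\sum_j\sigma_j|\langle e,u_j\rangle|,$$

where the independent signs $\sigma_j$ encode $J^*$. By the contraction principle (Ledoux and Talagrand (1991), Theorem 4.12), its second moment is at most $4\,\mathbb E\|\sum_j\sigma_ju_j\|^2\le4k$. The complement of $J^*$ is treated in the same way.

**Part (b).** Round $\phi$ to $\phi'$ and adjoin the integers to $U_l$, obtaining $U$ with $\mathcal K(z|U)\lessapprox k$. Put $w=\phi'-\Pi_l\phi'$ and $x=\|w/2\|_*^2$. By Lemma 1(a) and (c), $\mathcal D(w/2|U)\lessapprox k$. By (7) and the capacity of a Gaussian channel in dimension $d_l$,

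$$\mathcal D(w/2|U)\ge\frac12\left(x-d_l\log\left(1+\frac x{d_l}\right)\right)\ge\frac{x^2}{4(d_l+x)}.$$

Thus $x\lessapprox k+\sqrt{kd_l}\lessapprox\Lambda_l$. By Lemma 1(c) again,

$$\ell(\phi')-\ell(\Pi_l\phi')=\tfrac12\|w\|_*^2+\mathbb E\langle z-\phi',w\rangle\lessapprox\Lambda_l.$$

Both bounds pass from $\phi'$ to $\phi$, since the rounding is unbiased.

**Part (c).** We proceed in four steps.

*Step 1: the replicas approximate $x_j$ as well as the other selected vectors do.* Put $r_j(J)=\mathrm{dist}(x_j,\mathrm{span}\,R+V_{J\setminus\{j\}})$. Let $J$ be an independent copy of $J_1$. We claim that

$$\mathbb P(s_j>r_j(J))\le2/\omega. \tag{15}$$

Given $(S,R)$, the variables $r_j(J),r_j(J_1),\dots,r_j(J_\nu)$ are i.i.d., and they are independent of the events $\{j\in J_r\}$. So the probability that $r_j(J)<r_j(J_r)$ for every $r$ with $j\notin J_r$ is at most $\mathbb E[1+\mathrm{Bin}(\nu,1/\omega)]^{-1}\le\omega/\nu$.

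When $j\notin J_r$, the selection $S_{J_r}$ and its $\nu^2$ replicas are i.i.d. given $(J_r,S_{J_r^c},R)$. The probability that the original gives a strictly smaller distance than all its replicas is at most $\nu^{-2}$. A union bound over $r$ proves (15).

*Step 2: hiding $S$ in lists.* For each group $j$, form a list with slots indexed by $[K]^{4m}$. Plant $S_j$ in a uniformly random slot $\pi_j$, and fill the other slots with independent uniform draws. Call the lists $\mathcal L$. Given $\pi$, the law of $\mathcal L$ has relative entropy $D$ from the uniform law. Hence $I(\pi;\mathcal L)\le D$.

Let $\pi^l\in[K]^k$ collect the $l$th digits. The chain rule gives

$$\sum_l\left[k\log K-H(\pi^l|\mathcal L,\pi^{>l})\right]\le D.$$

It therefore suffices to prove

$$H(\pi^l|\mathcal L,\pi^{>l})\le(k-b_l)\log K+O(k). \tag{16}$$

Given $\pi^{>l}$, each group has $K^l$ candidate slots. Realize the pool $R$ as the unplanted candidates together with a family $R^+$ of $K^l$ fresh draws per group. Reveal

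$$J,\qquad R^+,\qquad(\pi_j)_{j\notin J},\qquad Y=\phi/t+\xi.$$

This lowers the entropy in (16) by at most $4m(k/\omega)\log K+\|\phi\|_*^2/(2t^2)=O(k)$.

Consider a candidate slot $i$ in a group belonging to $J$, with vector $x_{(i)}$. Let $F_i$ be the span of the vectors in all the other candidate slots of the groups in $J$. Put

$$\delta_i=\mathrm{dist}(x_{(i)},F_i+V_{J^c}),\qquad \delta_i^+=\mathrm{dist}(x_{(i)},F_i+\mathrm{span}\,R^+).$$

Let $e_i$ be the normalized residual of $x_{(i)}$ on $F_i+V_{J^c}$, or zero if $\delta_i=0$. *Flag* slot $i$ if

$$\delta_i<\delta_i^+/2\qquad\text{or}\qquad|\langle Y,e_i\rangle|>\omega/4.$$

The flags are determined by $\mathcal L$, $\pi^{>l}$ and the revealed variables.

*Step 3: large coefficients are flagged.* For the planted slot $i$ of a group $j\in J$,

$$\langle Y,e_i\rangle=\beta_j\delta_i/t+\langle\xi,e_i\rangle,\qquad \delta_i^+\ge r_j(J).$$

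The event $|\langle\xi,e_i\rangle|>\omega/4$ has probability $o(t^{-5})$. Outside it, an unflagged planted slot satisfies $|\beta_j|r_j(J)\le\omega t$. By (15), the expected number of flagged planted slots is at least $b_l-O(k/\omega)$.

*Step 4: few slots are flagged.* An unplanted slot has $e_i\perp\phi$. Since $K^l=O(t^4)$, the second test flags $o(k)$ unplanted slots on average.

For the first test, fix $J$. Let $F$ be the span of $K^l-2$ independent draws from each group in $J$. Let $E$ be the span of $V$ and one more draw from each of these groups, so that $\dim E\le2k$. For any given unplanted candidate $i$, we can couple these spaces so that $F\subset F_i$ and $F_i+V_{J^c}\subset F+E$, with $x_{(i)}$ independent of $(F,E,R^+)$. So an unplanted candidate in group $j$ is flagged by the first test with probability at most

$$p_j=\mathbb P\left(\mathrm{dist}(x,F+E)<\tfrac12\mathrm{dist}(x,F+\mathrm{span}\,R^+)\right),$$

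where $x$ is a fresh draw from group $j$. Deleting one entry of $R^+$ from group $j$ only enlarges this event, and $x$ can then take its place. Hence $K^l\sum_jp_j$ is at most the expected number of entries $x$ of $R^+$ with

$$\mathrm{dist}(x,F+E)<\tfrac12\mathrm{dist}\left(x,F+\mathrm{span}(R^+\setminus x)\right). \tag{17}$$

Suppose that $q$ entries satisfy (17). Rescale them so that the distances on the right equal 1, and let $e'_1,\dots,e'_q$ be the corresponding unit residuals. These are orthogonal to $F$ and biorthogonal to the $q$ entries. Let $w_1,\dots,w_q$ be the residuals of the entries on $F+E$, so that $\|w_i\|<1/2$.

The matrix $(\langle e'_i,w_{i'}\rangle)$ is the identity minus a matrix of rank at most $2k$. Its nuclear norm is therefore at least $q-2k$. It is also at most $(\sum\|e_i'\|^2)^{1/2}(\sum\|w_i\|^2)^{1/2}\le q/2$. Thus $q\le4k$, and the expected total number of flags is $O(k)$.

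We can now describe $\pi^l$ by saying which flagged slots are planted, at entropy cost $O(k)$, and then giving the digit of each remaining group. By Step 3, this proves (16). ∎

### 5.4.3 Proof of Lemma 3

Round the five vectors, using the same rounding for $(g,h)$ and $(\tilde g,\tilde h)$ when these pairs coincide. This preserves the hypotheses. It changes the inner products in the conclusion by at most $\sqrt k\|\zeta\|_*\lessapprox\rho$. So, with $A=S_T$ and $B=S_{T^c}$, we may assume that $g,\tilde g$ are functions of $(U,A)$ and that $h,\tilde h,w$ are functions of $(U,B)$.

Below, all entropies, informations and values of $\mathcal D$ are conditional on $U$. Put $\phi=\phi(A,B)=g+h$. By Lemma 1(c),

$$I(A;B)\lessapprox\Lambda,\qquad\mathcal D(\phi/2)\lessapprox\Lambda,\qquad\|\mathbb E[z-\phi|U,S]\|_*^2\lessapprox\Lambda. \tag{18}$$

Draw $A'$ afresh from the law of $A$ given $(U,B)$. Then draw $B'$ afresh from the law of $B$ given $(U,A,A')$. Given $U$, the four pairs $(A,B)$, $(A',B)$, $(A,B')$ and $(A',B')$ have the same law. From

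$$H(A,B,A')=2H(A,B)-H(B),\qquad H(A,B,A',B')=2H(A,B,A')-H(A,A')$$

and $H(A,A')\le2H(A)$, we get

$$I(A,A';B)\le2I(A;B),\qquad I(A,B;A',B')\le2I(A;B). \tag{19}$$

Define $\zeta=\mathbb E[\phi|U,A,A']$ and $\zeta'=\mathbb E[\phi|U,B]$. Since $\phi$ is a function of $A$ plus a function of $B$,

$$\phi(A,B)+\phi(A',B')=\phi(A,B')+\phi(A',B).$$

Taking the expected inner product with $\phi(A,B)$ gives

$$\Delta:=\|\phi\|_*^2-\|\zeta\|_*^2-\|\zeta'\|_*^2=-\mathbb E\langle\phi(A,B),\phi(A',B')\rangle .$$

By Lemma 1(a) and (b), (18) and (19), both $|\Delta|$ and $|\mathbb E\langle\zeta,\zeta'\rangle|$ are $\lessapprox\Lambda$. Hence $r=\phi-\zeta-\zeta'$ satisfies $\|r\|_*^2=\Delta+2\mathbb E\langle\zeta,\zeta'\rangle\lessapprox\Lambda$. As $A'$ is independent of $z$ given $(U,S)$, (18) yields

$$|\ell(\phi)-\ell(\zeta)-\ell(\zeta')|=\left|\tfrac12\Delta+\mathbb E\langle z-\phi,r\rangle\right|\lessapprox\Lambda.$$

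On the other hand, $\mathbb E|T|\log N=\tau^2/2$, so (7) gives

$$\begin{aligned}\ell(\zeta)&\le\mathcal K(z|U,A,A')\le\mathcal K(z|U)+I(A;B)+\tau^2/2,\\ \ell(\zeta')&\le\mathcal K(z|U,B)\le\mathcal K(z|U)+k\log N-\tau^2/2.\end{aligned}$$

Since $k\log N-\ell(\phi)\lessapprox\Lambda$, both bounds are nearly attained. In particular,

$$|\ell(\zeta)-\tau^2/2|\lessapprox\Lambda. \tag{20}$$

Now $\ell(\zeta)=\frac12\|\zeta\|_*^2+\mathbb E\langle z-\phi,\zeta\rangle$, so (18) and (20) give $\big|\|\zeta\|_*-\tau\big|\lessapprox\sqrt\Lambda$. The same argument applies to $\tilde z$ and $\tilde\zeta=\mathbb E[\tilde g+\tilde h|U,A,A']$. When $(\tilde g,\tilde h)=(g,h)$ we have $\tilde\zeta=\zeta$, and subtracting the two versions of (20) proves the last claim.

Finally, (7) and (19) give

$$\|\mathbb E[\zeta|U,B]\|_*^2\le8\mathcal D(\zeta/2)+8I(A,A';B)\lessapprox\Lambda.$$

So the expected inner products of $\zeta$ with $h$, $\tilde h$ and $w$ are $\lessapprox\rho$ in absolute value. The remaining claims follow from $\mathbb E\langle g+h,\zeta\rangle=\|\zeta\|_*^2$ and $|\mathbb E\langle\tilde g+\tilde h,\zeta\rangle|\le\|\tilde\zeta\|_*\|\zeta\|_*$. ∎

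### 5.4.4 Proof of Lemma 4

Let $\tilde z$ be a conditionally independent copy of $z$ given $S$, with projection $\tilde f=\sum_j\tilde\beta_jx_j$. Use Lemma 2 with $\phi=f$. Fix $l$ and put

$$\alpha_j=\beta_js_{lj},\qquad\tilde\alpha_j=\tilde\beta_js_{lj},\qquad\delta=K^{l/4+2}.$$

Let $G$ be the set of $j$ with $\max(|\alpha_j|,|\tilde\alpha_j|)\le\omega t$ and $\big||\alpha_j|-|\tilde\alpha_j|\big|\le\delta$. We first show that

$$\mathbb E|G^c|\le2b_l+o(k). \tag{21}$$

By symmetry, it suffices to count the $j$ with $|\alpha_j|+\delta<|\tilde\alpha_j|\le\omega t$. For such $j$, round $\alpha_j/\tilde\alpha_j$ towards zero to a value $\lambda$ in the grid $\{\pm(1-(1-1/K)^i):i\ge0\}$. Then $1-|\lambda|\ge\delta/(\omega t)$, and the rounding error is at most $(1-|\lambda|)/K$. Only $O(K\omega)$ grid values can occur.

Fix one such $\lambda$, and let $T$ be the set of $j$ assigned to it. Apply Lemma 3 with $U=(U_l,T)$, $\Lambda=\Lambda_l$, $w=0$ and

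$$g=\sum_{j\in T}\alpha_jv_{lj},\qquad\tilde g=\sum_{j\in T}\tilde\alpha_jv_{lj},\qquad h=\Pi_lf-g,\qquad\tilde h=\Pi_l\tilde f-\tilde g.$$

Its hypotheses follow from Lemma 2(a) and (b) and from $H(T)\le k\log2$. Lemma 2(a) also gives $\|g-\lambda\tilde g\|_*\lessapprox(1-|\lambda|)t\sqrt k/K$. Pairing $g-\lambda\tilde g$ with $\zeta$ and dividing by $1-|\lambda|$, we obtain

$$\tau^2\lessapprox\frac{t\sqrt k}K\,\tau+\frac{\rho t}\delta=\frac{t\sqrt k}K\,\tau+\frac{kt^2}{K^2}.$$

Thus $\mathbb E|T|\lessapprox k/K^2$. Summing over the grid proves (21).

Let $\sigma_j=\pm1$ be the relative sign of $\alpha_j$ and $\tilde\alpha_j$ for $j\in G$, and let $\sigma_j=0$ otherwise. By Lemma 2(a) and (b), the mean squared distance from $f$ to the affine space

$$\mathcal A_l=\sum_{j\in G}\sigma_j\tilde\alpha_jv_{lj}+\mathrm{span}\{v_{lj}:j\notin G\}$$

is $\lessapprox kK^{l/2+4}$. Let $\mathcal F$ consist of $S$, $\tilde z$, all the $U_l$, and the labels $\sigma_j$ at all levels. It determines every $\mathcal A_l$. The labels have entropy $O(k)$, and the rest of $\mathcal F$ is independent of $(z,\hat f)$ given $S$. Therefore

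$$I(z;\hat f|S)\le O(k)+I(f;\hat f|\mathcal F)=O(k)+\frac12\int_0^1\mathrm{mmse}(s)\,ds.$$

The equality is the formula of Guo, Shamai and Verdú (2005). Here $\mathrm{mmse}(s)$ is the least mean squared error for estimating $f$ from $\mathcal F$ and $f+s^{-1/2}\xi$.

Put $\gamma_l=K^{-l/2-5}$. Projecting the observation onto $\mathcal A_l$ and using (21) gives $\mathrm{mmse}(s)\le(2b_l+o(k))/s$ for $s\le\gamma_l$. Use this on $[\gamma_{l+1},\gamma_l]$ for each $l\le4m$. On $[\gamma_1,1]$ use $\mathrm{mmse}(s)\le k/s$, and on $[0,\gamma_{4m+1}]$ use $\mathrm{mmse}(s)=O(kt^2)$. The result is

$$I(z;\hat f|S)\le\tfrac12\sum_lb_l\log K+3k\log K+o(k\omega).$$

Lemma 2(c) and $\log K\sim\omega/m$ finish the proof. ∎

### 5.4.5 Proof of Lemma 5

We add a small random shift to $z$ and show that most of its digits can be recovered.

Use Lemma 2 with $\phi=\hat f$, and let $\mathcal F=(S,\hat f,U_1,\dots,U_{4m})$. Let $G_l=\{j:|\beta_j|s_{lj}\le\omega t\}$. Put $a_{lj}=\beta_j\Pi_lx_j$ for $j\in G_l$, and $a_{lj}=0$ otherwise.

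Let $q=\lfloor K^{(1-1/m)/2}\rfloor$. For $l\le2m-6$, let the $c_{lj}$ be independent and uniform on $q$ points with spacing $1/q$, placed symmetrically about zero. Define

$$Y=\sum_{l\le2m-6}\vartheta_l\sum_jc_{lj}a_{lj},\qquad\vartheta_l=K^{l/2+2}/t^2.$$

Then $\|Y\|_*\lessapprox\sqrt k/K$, and $Y$ is centered given $(\mathcal F,z)$. By (7),

$$\mathcal K(z-\hat f|S,\hat f)+\tfrac12\|Y\|_*^2=\mathcal K(z-\hat f+Y|\mathcal F,c)\ge I(c;z+Y|\mathcal F). \tag{22}$$

Fix $l$ and let $\mathcal G=(\mathcal F,z+Y,c_{>l})$. Let $(\tilde z,\tilde c)$ be a conditionally independent copy of $(z,c)$ given $\mathcal G$. For a nonzero multiple $\gamma$ of $1/q$ with $|\gamma|<1$, put

$$T=\{j\in G_l:c_{lj}-\tilde c_{lj}=\gamma\},\qquad g=\sum_{j\in T}a_{lj},\qquad w=\sum_{j\notin T}(c_{lj}-\tilde c_{lj})a_{lj}.$$

The two copies have the same value of $z+Y$, so

$$(\tilde z-z)/\vartheta_l=\gamma g+w+r,$$

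where $r$ collects the levels below $l$. By Lemma 2(a), $\|r\|_*\lessapprox t\sqrt{k/K}$.

The pairs $(\mathcal F,\tilde z)$ and $(\mathcal F,z)$ have the same law. So Lemma 3 applies with $U=(U_l,T)$, $\Lambda=\Lambda_l$, $\tilde g=g$ and $\tilde h=h=\Pi_l\hat f-g$. Pairing the last display with $\zeta$ gives

$$|\gamma|\tau^2\lessapprox\frac{\Lambda_l}{\vartheta_l}+\rho+\tau t\sqrt{k/K}\lessapprox\frac{kt^2}{K^2}+\tau t\sqrt{k/K}.$$

Hence $\mathbb E|T|\lessapprox k/(\gamma^2K)$. The sum over $\gamma$ is $\lessapprox kq^2/K\le kK^{-1/m}$. Therefore $c_l$ and $\tilde c_l$ differ in at most $b_l+o(k)$ places on average, and

$$H(c_l|\mathcal G)=H(c_l|\mathcal G,\tilde c_l)\le k\log2+(b_l+o(k))\log q.$$

By the chain rule over $l$ and Lemma 2(c),

$$I(c;z+Y|\mathcal F)\ge(2m-6)k\log q-\sum_lb_l\log q-o(k\omega)\ge(1-4/m-o(1))\,k\omega-D/2.$$

Together with (22), this proves the lemma. ∎
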